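# The exact price of adaptation for pointwise confidence bands with a small exceptional set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval for a regression function at a given point cannot adapt to unknown smoothness. Hall and Horowitz (2013) proposed requiring nominal pointwise coverage only outside an exceptional set of measure $\xi$. We determine how small that set can be, and what it costs in length. Let $\xi=\xi_n\to0$ and $\lambda=\lim\log(1/\xi_n)\log\log n/\log n$. For $d$-variate Hölder classes with unknown radius and unknown exponent $s$, the shortest uniformly valid band is longer than that of an oracle who knows both by exactly the factor $[\cosh\{(2s+d)\lambda/d\}]^{d/(2s+d)}$. Thus adaptation is free if and only if $\lambda=0$, and the usual rate is attainable if and only if $\lambda<\infty$. When $\xi_n$ is a small negative power of $n$, the price is an explicit power of $\log n$. A single band attains these bounds, without knowledge of the design density or error distribution, when $s$ varies by a factor less than two. That range cannot be enlarged. No self-similarity or extra smoothness is assumed.

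## 1. Introduction

### 1.1. Motivation

An optimally smoothed regression estimator has bias of the same order as its standard error. Given a smoothness exponent $s$ and a bound $L$ on the corresponding Hölder constant, one can allow for the worst possible bias and obtain efficient intervals (Donoho, 1994; Armstrong and Kolesár, 2020). But $s$ and $L$ are rarely known, and they cannot be learnt from the data if coverage is to hold uniformly at a given point (Low, 1997).

Hall and Horowitz (2013) suggested a compromise. They kept the pointwise level $1-\alpha$, but allowed it to fail on a proportion $\xi$ of the domain, so that information about bias could be pooled across locations. Their analysis concerns a fixed $\xi$, such as $0.1$, and a fixed function with more derivatives than the estimator uses.

Their criterion raises a question that they did not address: on how much of the domain must coverage be given up in order to escape Low's theorem? We answer that question here, with the exact constant.

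### 1.2. Features of the results, and competing methods

Let $\xi_n\to0$, and put

$$
\lambda=\lim_{n\to\infty}\frac{\log(1/\xi_n)\,\log\log n}{\log n},\qquad
\Pi_s(\lambda)=\Big\{\cosh\Big(\frac{2s+d}{d}\,\lambda\Big)\Big\}^{d/(2s+d)}. \tag{1.1}
$$

We construct a band that has level $1-\alpha$ outside a set of measure $\xi_n$, uniformly over each Hölder class in a given range. Its length is asymptotically at most $\Pi_s(\lambda)$ times the best length available when $s$ and $L$ are known. For normal errors, no band achieves a smaller factor. For a univariate function with bounded second derivative, for example, the price is $\{\cosh(5\lambda)\}^{1/5}$.

In particular, the exceptional set can be smaller than every power of $1/\log n$ at no cost, even in the constant. It cannot be made polynomially small without changing the rate.

Competing methods give up something else. Undersmoothing loses an unbounded factor in length. Bias correction needs smoothness beyond that which determines the rate. Methods based on self-similarity exclude part of each Hölder class. The calibration of Hall and Horowitz needs extra smoothness, and can undercover on a proportion larger than $\xi$; see Remark 3.

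### 1.3. Intuition

At the usual bandwidth there are about $N=n^{d/(2s+d)}$ nearly independent neighbourhoods. The bias cannot be estimated in any one of them. However, the spatial average of a polynomial in the bias can be estimated, provided that its degree $q$ is below about $\log N/\log\log n$.

To check a proposed bound $B$ on the bias, we estimate the average of $T_q(\text{bias}/B)$, where $T_q$ is the Chebyshev polynomial of even degree $q$. If the bound is correct, this average is at most 1. Conversely, $T_q(\cosh\beta)=\cosh(q\beta)$. So if the average is bounded, the bias exceeds $B\cosh\beta$ only on a set of measure $O(e^{-q\beta})$. Setting $e^{-q\beta}=\xi_n$ gives $\beta=(2s+d)\lambda/d$.

In effect, the data reveal $L$ up to the factor $\cosh\beta$. Since length is proportional to $L^{d/(2s+d)}$, this leads to (1.1). The extremal property of $T_q$ shows that nothing more can be learnt.

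### 1.4. Literature review

Earlier work can be grouped by the kind of coverage that it seeks. For coverage at a given point, Donoho (1994) developed the minimax theory. Low (1997), Cai and Low (2004) and Armstrong and Kolesár (2018) established limits to adaptation; see also Ota, Kuzumoto and Imaizumi (2027) on an unknown Hölder constant. Calonico, Cattaneo and Farrell (2018) studied bias correction. For simultaneous coverage, Giné and Nickl (2010) and Armstrong (2021) obtained adaptation under self-similarity. We follow Armstrong in bounding the bias at each bandwidth and then selecting the shortest interval.

Coverage averaged across the function goes back to Wahba (1983) and Nychka (1988). The closest optimality result to ours is that of Cai, Low and Ma (2014). They constructed rate-adaptive bands that control average coverage and the measure of the set of missed points, over a maximal range of Lipschitz classes. Criteria of that kind add together the misses due to noise and those due to bias. The criterion of Hall and Horowitz separates them, which is what allows us to fix $\alpha$ and let $\xi\to0$. A factor-of-two limit on the smoothness range is also familiar for confidence balls (Robins and van der Vaart, 2006; Aronow and Lopatto, 2026).

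Unbiased estimation of polynomials, and lower bounds by moment matching, come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Wu and Yang (2019) used the growth of Chebyshev polynomials to estimate support size. Our tests are tolerant tests in the sense of Kania, Manole, Wasserman and Balakrishnan (2025). To our knowledge, neither the threshold nor the formula in (1.1) has appeared before.

## 2. Methodology

### 2.1. Model

We observe independent pairs $(X_l,Y_l)$, $1\le l\le n$, with

$$Y_l=g(X_l)+\varepsilon_l,$$

and seek a band on $\mathcal R=[0,1]^d$. The $X_l$ have an unknown density $f$ that is continuous and positive on $[-1,2]^d$. The errors are identically distributed and independent of the design, with mean zero, unknown variance $\sigma^2>0$ and finite fourth moment.

Let $k(s)=\lceil s\rceil-1$. The class $\Sigma(s,L)$ consists of the $k(s)$ times differentiable functions on $\mathbb R^d$ for which

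$$[g]_s=\max_{|\nu|=k(s)}\ \sup_{x\ne y}\frac{|D^\nu g(x)-D^\nu g(y)|}{|x-y|^{s-k(s)}}\le L .$$

We fix $\alpha\in(0,\frac12)$ and a range $[s_0,s_1]$ satisfying

$$s_0\le s_1<2s_0,\qquad s_1\ge d/2. \tag{2.1}$$

No bound on $L$ is supplied. We write $|A|$ for the Lebesgue measure of a set $A$, and $\Phi$ for the standard normal distribution function.

### 2.2. Coverage criterion and oracle length

A band is a jointly measurable, possibly randomised, family of intervals $C_n(x)$, $x\in\mathcal R$. Its exceptional set is the nonrandom set

$$\mathcal E_n(g)=\big\{x\in\mathcal R:\ P_g\{g(x)\notin C_n(x)\}>\alpha\big\}.$$

Given $\xi_n\in(0,1)$, we call the band *$\xi_n$-honest* if, for each $s\in[s_0,s_1]$ and each $L>0$,

$$\sup_{g\in\Sigma(s,L)}|\mathcal E_n(g)|\le\xi_n\quad\text{for all sufficiently large }n .$$

For a benchmark, consider the white noise model $dY=F\,du+dW$ on $\mathbb R^d$. Let $\chi_s$ be the infimum of those $w$ for which some randomised estimator $\hat\tau$ satisfies

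$$\sup_{F\in\Sigma(s,1)}P_F\{|\hat\tau-F(0)|>w\}\le\alpha .$$

Nonlinear estimators are allowed. Rescaling, as in Donoho and Low (1992), gives the *oracle length*

$$W_n(x)=2\chi_s\,L^{d/(2s+d)}\Big\{\frac{\sigma^2}{nf(x)}\Big\}^{s/(2s+d)}. \tag{2.2}$$

### 2.3. The algorithm

Put $\ell=\lceil\log\log n\rceil$, $k=k(s_1)$, $\bar h=n^{-1/(2s_1+d)}$, $\bar a=\bar h^{s_1}$ and $\delta=1/\lceil\bar h^{-1-s_1/(2s_0)}\rceil$. By (2.1), we can fix $c_0>0$ such that, for large $n$,

$$\delta^{s_0}\le n^{-2c_0}\bar a,\qquad \bar h^{2d}\le n^{-5c_0}\delta^d,\qquad n\delta^d\ge n^{c_0}. \tag{2.3}$$

Let $\mathcal G=\{2^{j/\ell}:j\in\mathbb Z\}$ and $\mathcal H=\mathcal G\cap[\delta,\bar h\log n]$. Write $(\psi\star G)(x)=\int\psi(u)G(x+u)\,du$. Whenever the construction below is undefined, report the whole real line.

*Step 1. Preliminary fits.* Set aside $\ell\lceil\log n\rceil$ pilot groups, each of $\lfloor n/(\ell^2\lceil\log n\rceil)\rfloor$ observations. The remaining $n\{1-o(1)\}$ observations form the main group. Divide $[-1,2]^d$ into cubical cells of side $\delta$. Within each group, fit a polynomial of degree $k$ by least squares on each cell.

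Call the pilot fits $\hat g_{ij}$, for $i\le\ell$ and $j\le\lceil\log n\rceil$, and the main fit $\hat g_0$. Let $\hat\sigma^2$ be the mean squared residual of $\hat g_{11}$.

*Step 2. Kernels and contrasts.* By a kernel we mean a function with integral 1 that is a polynomial of degree at most $k$, with rational coefficients, on each of finitely many half-open dyadic cubes, and vanishes elsewhere. List all kernels as $K_1,K_2,\dots$, starting with one whose moments of orders $1,\dots,k$ vanish.

Let $p\le\ell$ be the largest integer such that $K_1,\dots,K_p$ are bounded by $\ell$ and supported in $[-\ell,\ell]^d$. Put $K_{i,h}=h^{-d}K_i(\cdot/h)$. A contrast is a function

$$\psi=K_{i,h}-K_{1,\rho},\qquad i\le p,\quad h,\rho\in\mathcal H,\quad\rho\le h .$$

*Step 3. Chebyshev tests.* For each contrast $\psi$ and each $B\in\mathcal G\cap[n^{-c_0}\bar a,1]$, put

$$V=\ell^3\log n\cdot\max\{1,\|\psi\|_2^2/(nB^2)\},$$

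and let $q$ be the largest even integer for which

$$(\ell h)^d(\ell^2V)^q\le1. \tag{2.4}$$

If $q\ge2$, compute

$$S_i=2^{q-1}\int_{\mathcal R}\ \prod_{j=1}^q\Big\{\frac{(\psi\star\hat g_{ij})(x)}{B}-\cos\frac{(2j-1)\pi}{2q}\Big\}\,dx,\qquad i=1,\dots,\ell .$$

There are enough groups, since (2.3) and (2.4) imply $q\le\log n/\log\log n$. Accept $(\psi,B)$ if at least half of the $S_i$ are at most 2.

*Step 4. Bias bounds.* Put $\Xi=\log(1/\xi_n)+\ell^2$. Let $\hat B(\psi)$ be the least value of $B\cosh(\Xi/q)$ over accepted pairs $(\psi,B)$, or $\infty$ if there are none. With $\psi_\rho=K_{1,\rho}-K_{1,\rho/2}$, define

$$\hat Q(\rho)=n^{-c_0}\bar a+\sum_{j\ge0:\ \rho2^{-j}\ge2\delta}\hat B(\psi_{\rho2^{-j}}),\qquad
\hat B_i(h)=\min_{\rho\in\mathcal H,\ \rho\le h}\big\{\hat B(K_{i,h}-K_{1,\rho})+\hat Q(\rho)\big\}.$$

*Step 5. An interval at each bandwidth.* For $x\in\mathcal R$ and $h\in\mathcal H$, let $Z$ be the vector with components $(K_{i,h}\star\hat g_0)(x)$, $i\le p$, plus independent $\mathcal N\{0,\ell^{-2}(nh^d)^{-1}I\}$ noise. Let $\hat\Omega$ be its covariance matrix given the design, with $\hat\sigma$ in place of $\sigma$. Define

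$$\mathcal V(B_1,\dots,B_p)=\Big\{b\in\mathbb R^p:\ |b_i|\le B_i\text{ for all }i,\ \ \textstyle\sum_i t_ib_i=0\text{ whenever }\sum_i t_iK_i=0\Big\}.$$

Consider estimating $\tau\in\mathbb R$ from one observation on $\mathcal N(\tau\mathbf 1+b,\hat\Omega)$, where $b\in\mathcal V\{\hat B_1(h),\dots,\hat B_p(h)\}$. Let $\hat w(x,h)$ be the infimum of those $w$ for which some randomised estimator has error exceeding $w$ with probability at most $\alpha(1-1/\ell)$, for all $\tau$ and $b$. Choose an estimator $\hat\tau$ that achieves this for $w=(1+1/\ell)\hat w(x,h)$.

*Step 6. Final band.* At each $x$, take the $h$ that minimises $\hat w(x,h)$, and report

$$\hat C_n(x)=\big[\hat\tau(Z)\pm(1+1/\ell)\hat w(x,h)\big].$$

### 2.4. Three remarks on the algorithm

**Remark 1 (Linear intervals).** Step 5 is needed only to reach the nonlinear constant $\chi_s$. It can be replaced by the usual bias-aware interval centred at a single $Z_i$, with bias bound $\hat B_i(h)$ and the same level. The coverage proof is unchanged. In either form, the algorithm is designed to establish what is asymptotically attainable, and we make no claim about moderate samples.

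**Remark 2 (Measurability).** We understand the entries of $nh^d\hat\Omega$ to be rounded to multiples of $1/n$. Only countably many Gaussian problems then arise in Step 5, and an estimator can be fixed in advance for each.

**Remark 3 (Why quantiles of estimated bias do not suffice).** Consider the method of Hall and Horowitz with $d=1$, a local linear estimator, a bandwidth proportional to $n^{-1/5}$, and $f$ constant near $\mathcal R$. Let $b\propto g''$ be the limiting standardised bias. By the first assertion of their Corollary 4.2, the bootstrap acts as though this bias were $b+\Delta$. Here $\Delta$ is a centred stationary Gaussian process with fixed variance $v^2>0$, whose range of dependence tends to zero.

By Chebyshev's inequality, the distribution of $|b+\Delta|$ across $\mathcal R$ converges to that of $|b(U)+vZ|$, with $U$ uniform and $Z$ standard normal. Their band therefore allows for a bias equal to the upper $\xi$-quantile $b^*$ of this law, and undercovers wherever $|b|>b^*$.

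Now choose a smooth $g$ such that $0\le b\le B$, with $b=B$ on an interval of length $3\xi/2$ and $b=0$ outside an interval of length $7\xi/4$. For large $B$,

$$P\{|b(U)+vZ|>B\}\le7\xi/8+2\Phi(-B/v)<\xi .$$

Hence $b^*<B$, and the band undercovers on a set of measure at least $3\xi/2$. The coverage assertion of that corollary is thus not true in general. Our proofs do not use it.

## 3. Theoretical properties

Throughout, the assumptions of Section 2.1 hold, and $s\in[s_0,s_1]$ and $L>0$ are arbitrary. The band $\hat C_n$ depends on neither $s$ nor $L$. Proofs are in the Appendix.

### 3.1. Coverage

**Theorem 3.1.** *For every sequence $\xi_n\in(0,1)$, the band $\hat C_n$ is $\xi_n$-honest.*

### 3.2. The exact price of adaptation

**Theorem 3.2.** *Suppose that the limit $\lambda\in[0,\infty]$ in (1.1) exists, and let $\eta\in(0,1)$.*

*(a) If $\lambda<\infty$, then*

$$\sup_{g\in\Sigma(s,L)}P_g\big\{|\hat C_n(x)|>(1+\eta)\Pi_s(\lambda)W_n(x)\text{ for some }x\in\mathcal R\big\}\to0 .$$

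*(b) Suppose that the errors are normal, $\xi_n\to0$ and $\lambda<\infty$. For each cube $U\subseteq\mathcal R$ there is $c>0$ such that every $\xi_n$-honest band satisfies*

$$\liminf_{n\to\infty}\ \sup_{g\in\Sigma(s,L)}E_g\big|\{x\in U:\ |C_n(x)|>(1-\eta)\Pi_s(\lambda)W_n(x)\}\big|\ge c .$$

*If instead $\lambda=\infty$, this holds with any constant in place of $(1-\eta)\Pi_s(\lambda)$, and with $c$ independent of that constant.*

Part (a) bounds length at all points at once. Part (b) shows that the bound cannot be improved on any subregion.

The proofs also confirm that (2.2) is the right benchmark in the regression model. If the true worst-case biases over $\Sigma(s,L)$ replace the $\hat B_i(h)$, the band has length at most $\{1+o_P(1)\}W_n$ and no exceptional points. Conversely, the proof of (b) for $\lambda=0$ uses honesty only over $\Sigma(s,L)$.

**Corollary 3.1.** *Suppose that the errors are normal, $\xi_n\to0$ and $\lambda$ exists. A $\xi_n$-honest band can have length at most $\{1+o_P(1)\}W_n(x)$, uniformly in $x$ and $g\in\Sigma(s,L)$, if and only if $\lambda=0$. It can have length $O_P(n^{-s/(2s+d)})$, in the same uniform sense, if and only if $\lambda<\infty$.*

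### 3.3. Smaller exceptional sets and wider ranges

**Theorem 3.3.** *There is $\gamma_0>0$, depending only on $s_0$, $s_1$ and $d$, with the following property. Let $\xi_n=n^{-\gamma}$, where $0<\gamma<\gamma_0$, let $\eta>0$, and put*

$$e_s(\gamma)=\frac{\gamma}{1-2\gamma(2s+d)/d}.$$

*(a) Theorem 3.2(a) holds with $n^{-s/(2s+d)}(\log n)^{e_s(\gamma)+\eta}$ as the bound on length.*

*(b) If the errors are normal and $s>s_0$, Theorem 3.2(b) holds with $n^{-s/(2s+d)}(\log n)^{e_s(\gamma)-\eta}$ as the bound on length.*

Finally, the restriction $s_1<2s_0$ is necessary, including its strictness.

**Theorem 3.4.** *Suppose that $s_1\ge\max(2s_0,d/2)$, the errors are normal and $\xi_n\to0$. For every $\xi_n$-honest band and every $A>0$,*

$$\liminf_{n\to\infty}P_{g=0}\big\{|C_n(x)|\ge An^{-s_1/(2s_1+d)}\text{ for some }x\in\mathcal R\big\}\ge1-2\alpha .$$

We do not determine the best constant when $\xi$ is fixed, although Theorem 3.2(a) then applies with $\Pi_s=1$. Nor do we treat $\gamma\ge\gamma_0$.

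## Appendix: Proofs

Positive constants $C$ and $c$ may change from line to line. They do not depend on $n$, $x$, $g\in\Sigma(s,L)$ or the test being considered, and $o(1)$ terms are uniform in the last three. We take $n$ large, and write

$$h_0=n^{-1/(2s+d)},\qquad a_0=h_0^s,\qquad N=h_0^{-d}=na_0^2 .$$

Note that $h_0\le\bar h$, $a_0\ge\bar a$ and, by (2.3), $\delta\le n^{-c}h_0$.

We use the following facts about $T_q$. Its leading coefficient is $2^{q-1}$, and its zeros are the cosines in Step 3. It is bounded by 1 on $[-1,1]$, and $T_q(\cosh\beta)=\cosh(q\beta)$. For $|z|\ge1$, $|z|^q\le|T_q(z)|\le|2z|^q$.

### A.1. The preliminary fits and the tests

**Lemma A.1.** *With probability at least $1-n^{-1}$, the design has the following property. For every group, of size $n'$ say, the fit equals $g+e+\zeta$ on $[-1,2]^d$, where, given the design:*

*(i) $e$ is nonrandom and $|e|\le C\delta^{s_0}$;*

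*(ii) $\zeta(y)$ is a linear combination of the at most $Cn'\delta^d$ errors in the cell containing $y$, with coefficients bounded by $C/(n'\delta^d)$;*

*(iii) uniformly in $\varphi\in L^2([-1,2]^d)$,*

$$\operatorname{var}\int\varphi\zeta=\{1+o(1)\}\frac{\sigma^2}{n'}\int\frac{(\mathsf P\varphi)^2}{f},$$

*where $\mathsf P$ is the orthogonal projection onto cellwise polynomials of degree $k$.*

*Moreover, $P(|\hat\sigma^2-\sigma^2|>n^{-c})\le n^{-c}$.*

*Proof.* On each cell take an $L^2$-orthonormal polynomial basis, whose members are bounded by $C\delta^{-d/2}$. Since $n'\delta^d\ge n^c$, Bernstein's inequality and the uniform continuity of $f$ show that, with the stated probability, every empirical Gram matrix equals $f(y)I+o(1)$, where $y$ is any point of its cell. This gives (ii) and (iii). The fit reproduces polynomials and its absolute weights have bounded sum, so Taylor's theorem gives (i).

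The residual vector differs from the error vector by a projection of the errors of rank $O(\delta^{-d})$, and by a vector with entries $O(\delta^{s_0})$. The last claim follows from the Markov and Chebyshev inequalities. ∎

For a test $(\psi,B)$ carried out in Step 3, define the nonrandom quantities

$$z(x)=(\psi\star g)(x)/B,\qquad I=\int_{\mathcal R}T_q\{z(x)\}\,dx .$$

**Lemma A.2.** *There is an event $\mathcal A$, determined by the design and the pilot errors and having probability at least $1-1/\log n$, on which the conclusions of Lemma A.1 hold, every test with $\sup_{\mathcal R}|z|\le1$ accepts, and every test with $I>3$ rejects.*

*Proof.* Condition on a design as in Lemma A.1. Let $\Lambda(x)$ be the integrand of $S_i$, including the factor $2^{q-1}$, and put $\mu(x)=E\Lambda(x)$. The $q$ factors of $\Lambda(x)$ are independent. The $j$th has variance at most $V$, and mean

$$z(x)-\cos\{(2j-1)\pi/(2q)\}+e_j(x),\qquad |e_j|\le C\|\psi\|_1\delta^{s_0}/B\le n^{-c_0/2}.$$

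Where $|z|\le2$, we have $|\mu-T_q(z)|\le q8^qn^{-c_0/2}=o(1)$, because $q\le\log n/\log\log n$. Where $|z|>2$, each unperturbed factor has modulus at least 1, so $\mu=\{1+o(1)\}T_q(z)$. Since $q$ is even, $T_q\ge-1$, and hence $\int_{\mathcal R}\{1+|T_q(z)|\}\le I+3$. Therefore

$$|ES_i-I|=o(1)(I+3),\qquad \int_{\mathcal R}|\mu|\le2(I+3).$$

To bound the variance, split $\mathcal R$ into two parts. Where $|z|>\ell V$, each factor has squared mean at least $\ell^2V^2/4$. Since $q\le V$,

$$\operatorname{var}\Lambda\le\mu^2\big[\{1+4/(\ell^2V)\}^q-1\big]=o(1)\mu^2 .$$

By Minkowski's inequality, the integral over this part has standard deviation $o(1)(I+3)$.

Where $|z|\le\ell V$,

$$E\Lambda^2\le4^q\{(|z|+2)^2+V\}^q\le(40\ell V)^q\max(1,|z|)^q\le(40\ell V)^q\{1+|T_q(z)|\}.$$

Also, $\Lambda(x)$ and $\Lambda(x')$ are independent when $\|x-x'\|_\infty>3\ell h$. By (2.4), the integral over this part has variance at most

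$$(6\ell h)^d(40\ell V)^q(I+3)\le6^d(40/\ell)^q(I+3)=o(1)(I+3).$$

As $I+3\ge2$, we conclude that $E(S_i-I)^2=o(1)(I+3)^2$. Thus $P(S_i>2)=o(1)$ if $I\le1$, and $P(S_i\le2)=o(1)$ if $I>3$.

The $S_i$ are independent. In either case, therefore, the majority vote errs with probability at most $2^\ell\{o(1)\}^{\ell/2}$, which is smaller than every power of $1/\log n$. There are at most $(\log n)^4$ tests, so a union bound completes the proof. ∎

### A.2. Proof of Theorem 3.1

For a test with $I\le3$, Markov's inequality applied to $T_q(z)+1\ge0$ gives

$$\big|\{x\in\mathcal R:|z(x)|>\cosh(\Xi/q)\}\big|\le4/\cosh\Xi\le8e^{-\Xi}.$$

Let $\mathcal E^*$ be the union of these sets over all tests with $I\le3$. It is nonrandom, and

$$|\mathcal E^*|\le8(\log n)^4e^{-\ell^2}\xi_n\le\xi_n .$$

Fix $x\in\mathcal R\setminus\mathcal E^*$. On $\mathcal A$, every accepted test has $I\le3$, so $|(\psi\star g)(x)|\le\hat B(\psi)$ for every contrast. For some $\rho'\in[\delta,2\delta)$,

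$$K_{i,h}\star g-g=(K_{i,h}-K_{1,\rho})\star g+\sum_{j\ge0:\ \rho2^{-j}\ge2\delta}\psi_{\rho2^{-j}}\star g+(K_{1,\rho'}\star g-g).$$

The last term is bounded by $C\delta^{s_0}\le n^{-c_0}\bar a$. Hence, for every $h$, the vector with components $b_i=(K_{i,h}\star g)(x)-g(x)$ satisfies $|b_i|\le\hat B_i(h)$. It also satisfies the linear relations defining $\mathcal V$, because $\sum t_iK_i=0$ implies $\sum t_i=0$.

Condition on the design and the pilot data, within $\mathcal A$. This fixes the selected $h$ and the estimator $\hat\tau$. Measure $Z$ in units of $(nh^d)^{-1/2}$. By Lemma A.1 and (2.3), $Z-g(x)\mathbf 1-b$ is then the sum of three terms:

- a constant vector of norm at most $n^{-c}$;
- a sum of independent centred vectors, whose third absolute moments total at most $\ell^C(nh^d)^{-1/2}\le n^{-c}$;
- independent $\mathcal N(0,\ell^{-2}I)$ noise.

Convolving any $[0,1]$-valued function with the law of the third term gives a function whose third directional derivatives are bounded by $C\ell^3$. Lindeberg's replacement argument therefore shows that $Z$ is within $n^{-c}$, in total variation, of the normal law with the same mean and covariance.

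That covariance has eigenvalues at least $\ell^{-2}$, and differs from $\hat\Omega$ by at most $n^{-c}$. So $Z$ is within $n^{-c}$ of $\mathcal N\{g(x)\mathbf 1+b,\hat\Omega\}$. It follows that

$$P_g\{g(x)\notin\hat C_n(x)\}\le\alpha(1-1/\ell)+n^{-c}+1/\log n\le\alpha .$$

Thus $\mathcal E_n(g)\subseteq\mathcal E^*$. ∎

### A.3. Two descriptions of the oracle constant

Put $M_i=\sup_{F\in\Sigma(s,1)}|\int K_iF-F(0)|$. This is positive. It is finite exactly when the moments of $K_i$ of orders $1,\dots,k(s)$ vanish.

**Lemma A.3.** *We have $0<\chi_s<\infty$, and the following hold.*

*(a) If $w<\chi_s$, there are $\alpha'>\alpha$ and compactly supported $F_1,\dots,F_m\in\Sigma(s,1)$ such that every estimator in the white noise model has $\max_iP_{F_i}\{|\hat\tau-F_i(0)|>w\}\ge\alpha'$.*

*(b) If $w>\chi_s$, there are $p_0$, $\eta>0$ and an estimator for which $P(|\hat\tau-\tau|>w)\le\alpha-\eta$ whenever*

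$$Z\sim\mathcal N(\tau\mathbf 1+b,\Gamma+\eta I),\qquad\tau\in\mathbb R,\quad b\in\mathcal V(M_1+\eta,\dots,M_{p_0}+\eta).$$

*Here $\Gamma=(\int K_iK_j)_{i,j\le p_0}$.*

*Proof.* Let $\chi'$ be the infimum of those $w$ for which every finite family of compactly supported members of $\Sigma(s,1)$ has minimax error probability at most $\alpha$. Clearly $\chi'\le\chi_s$, and the estimator $\int K_1\,dY$ shows that $\chi_s<\infty$. Two small bumps of opposite sign show that $\chi'>0$, because $\alpha<\frac12$. We prove the following claim.

$(*)$ *If $w>\chi'$, some estimator that uses only the data in a bounded cube has $\sup_{F\in\Sigma(s,1)}P_F\{|\hat\tau-F(0)|>w\}<\alpha$.*

This gives $\chi'=\chi_s$, and hence (a).

Choose $\chi'<w_0<w_1<w$, and $\varsigma>1$ with $\varsigma w_0<w_1$. By Gaussian randomisation, split $Y$ into independent observations $Y_1,\dots,Y_4$ of $F$. Give $Y_1$ noise level $\varsigma$ and the others noise level $\varsigma'$, where $\varsigma^{-2}+3\varsigma'^{-2}=1$. Let $\epsilon>0$.

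*Localisation.* Fit a polynomial $\hat P$ of degree $k(s)$ to $Y_2$ on $[-1,1]^d$ by least squares, and put $G=F-\hat P\in\Sigma(s,1)$. By Taylor's theorem there is $C_\epsilon$ such that, for every $F$, with probability at least $1-\epsilon$,

$$|D^\nu G(u)|\le C_\epsilon(1+|u|)^{s-|\nu|}\quad\text{for all }u\text{ and all }|\nu|\le k(s). \tag{A.1}$$

Let $\omega(u)=\vartheta(\log|u|/\log r)$, where $\vartheta$ is smooth, takes values in $[0,1]$, equals 1 on $(-\infty,1]$ and vanishes on $[2,\infty)$. Then $|D^\nu\omega(u)|\le C(1+|u|)^{-|\nu|}/\log r$ for $1\le|\nu|\le k(s)+1$.

Put $\iota=s-k(s)$. For $|\nu|=k(s)$, write $D^\nu(\omega G)=\omega D^\nu G+H$. By (A.1) and Leibniz's rule,

$$|H(u)|\le C(1+|u|)^\iota/\log r,\qquad|\nabla H(u)|\le C(1+|u|)^{\iota-1}/\log r,$$

where constants may now depend on $\epsilon$. Let $|u|\le|v|$. Use the second bound if $|u-v|\le(1+|v|)/2$, and the first otherwise. This gives $|H(u)-H(v)|\le C|u-v|^\iota/\log r$. Also,

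$$|D^\nu G(u)|\,|\omega(u)-\omega(v)|\le\frac{C(1+|u|)^\iota}{\log r}\log\Big(1+\frac{|u-v|}{1+|u|}\Big)\le\frac{C|u-v|^\iota}{\log r}.$$

Hence $[\omega G]_s\le1+C/\log r\le\varsigma$ for large $r$.

With $W'$ an independent white noise, the process

$$\omega\,(dY_1-\hat P\,du)+\varsigma(1-\omega^2)^{1/2}dW'$$

is, given $Y_2$, an observation of $\omega G$ at noise level $\varsigma$. The functions $\omega G$ permitted by (A.1) have a common compact support, and form a totally bounded set in the supremum norm. Take a fine finite net of this set.

After division by $\varsigma$, the definition of $\chi'$ provides an estimator for the net with half-length $\varsigma w_0$ and error probability at most $\alpha+\epsilon$. Apply it, add $\hat P(0)$, and call the result $\tilde\tau$. If the net is fine enough, then

$$P_F\{|\tilde\tau-F(0)|>w_1\}\le\alpha+3\epsilon\quad\text{for all }F\in\Sigma(s,1).$$

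*Strict improvement.* Put $\Delta=(w-w_1)/3$. From $Y_3$ and $Y_4$, form kernel estimators $\tau_3$ and $\tau_4$ of $F(0)$ with bias at most $\Delta$ and standard deviation $v$, where $v$ does not depend on $\epsilon$. Then $P\{|\tau_4-F(0)|\le w\}\ge\pi_0>0$, with $\pi_0$ free of $F$ and $\epsilon$. Let $\hat\tau=\tilde\tau$ if $|\tau_3-\tilde\tau|\le t$, and switch to $\hat\tau=\tau_4$ otherwise.

Given $\tilde\tau$, the probability of switching is at most $\pi_1=2\Phi\{(w_1+\Delta-t)/v\}$ if $|\tilde\tau-F(0)|\le w_1$. It is at least $\pi_2=\Phi\{(w_1+2\Delta-t)/v\}$ if $|\tilde\tau-F(0)|>w$. In the intermediate case, $\hat\tau$ is within $w$ of $F(0)$ with probability at least $\pi_0$. Therefore

$$P_F\{|\hat\tau-F(0)|>w\}\le\pi_1+(\alpha+3\epsilon)(1-\pi_0\pi_2).$$

Since $\pi_1/\pi_2\to0$ as $t\to\infty$, we can choose $t$, and then $\epsilon$, to make this less than $\alpha$. That proves $(*)$.

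*Proof of (b).* Apply $(*)$ with a half-length strictly between $\chi_s$ and $w$, and enlarge the cube so that it is centred at zero and has integer vertices. Let $\mathcal S$ be the space of piecewise polynomials of degree $k$ on a dyadic partition of the cube, and let $\mathsf P_{\mathcal S}$ be the orthogonal projection onto it. As the partition is refined, $\mathsf P_{\mathcal S}F\to F$ in $L^2$ on the cube, uniformly over $\Sigma(s,1)$. So for a fine partition we may assume that the estimator uses only an observation on $\mathcal N(\mathsf P_{\mathcal S}F,I)$ in $\mathcal S$.

Let

$$\mathcal K=\{(F(0),\mathsf P_{\mathcal S}F):F\in\Sigma(s,1)\}\subset\mathbb R\times\mathcal S,$$

and let $\mathcal P$ be the subspace arising from polynomials $F$ of degree $k(s)$. Then $\mathcal K+\mathcal P=\mathcal K$, and $\mathcal K/\mathcal P$ is bounded, convex and symmetric.

The linear functionals vanishing on $\mathcal P$ are $(\tau,G)\mapsto\int\varphi G-\tau\int\varphi$, where $\varphi\in\mathcal S$ has vanishing moments of orders $1,\dots,k(s)$. These moment conditions are rational, and have a solution with integral 1. Hence multiples of the functionals $\int K_iG-\tau$, with $K_i\in\mathcal S$ and $M_i<\infty$, are dense among them.

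The closure of $\mathcal K$ is therefore the intersection of the slabs $\{|\int K_iG-\tau|\le M_i+\eta\}$, over these $i$ and all $\eta>0$. By compactness in the quotient space, finitely many of the slabs, with $\eta$ small, confine $(\tau,G)$ to within any prescribed distance of $\mathcal K$.

Take $p_0$ so large that $K_1,\dots,K_{p_0}$ include the kernels of these slabs and a basis of $\mathcal S$. For $b\in\mathcal V$, the linear relations ensure that there is $G\in\mathcal S$ with $\int K_iG=\tau+b_i$ for all $i\le p_0$ such that $K_i\in\mathcal S$. Thus $(\tau,G)$ is close to $\mathcal K$. A fixed linear function of $Z$ has law $\mathcal N\{G,I+O(\eta)\}$. Applying the estimator to it proves (b), once the prescribed distance and $\eta$ are small enough. ∎

### A.4. Proofs of Theorems 3.2(a) and 3.3(a)

Put $\kappa=\Xi/\log N$. We work on $\mathcal A$ throughout.

**Lemma A.4.** *If $\gamma_0$ is small enough and $\limsup\log(1/\xi_n)/\log n<\gamma_0$, then, uniformly over $\rho=h_0e^{-y}\in\mathcal H$ with $0\le y\le\ell$,*

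$$\hat Q(\rho)\le Ca_0\exp\big[-sy+\{1+o(1)\}\kappa\{\ell+(2s+d)y\}\big]+o(a_0).$$

*Proof.* Consider any level $\rho=h_0e^{-y}\ge2\delta$ with $y\ge0$. We have $|\psi_\rho\star g|\le Ca_0e^{-sy}$, with $C\ge1$, and $\|\psi_\rho\|_2^2\le C\rho^{-d}$. Fix a small $c_1\in(0,c_0]$, and let $B$ be the least grid value above $Ca_0\max(e^{-sy},n^{-c_1})$. Provided that $q\ge2$, the test accepts, and so $\hat B(\psi_\rho)\le Be^{\Xi/q}$.

Suppose first that $e^{-sy}\ge n^{-c_1}$. Then $\log(\ell^2V)\le\{1+o(1)\}\ell+(2s+d)y$. Hence $q\ge q^*-2$, where

$$q^*=\{1-o(1)\}\frac{\log N}{\ell+(2s+d)y}.$$

If $c_1$ is small enough, $q^*\ge4$ throughout this range.

For $y\le\ell^2$ we have $q^*\to\infty$, so $\Xi/q\le\{1+o(1)\}\kappa\{\ell+(2s+d)y\}$. When $\gamma_0$ is small, the resulting bounds on $\hat B(\psi_\rho)$ decrease geometrically from one dyadic level to the next. Their sum gives the first term in the lemma.

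For $y>\ell^2$ we have $\Xi/q\le3\kappa\{\ell+(2s+d)y\}\le sy/2$, again for small $\gamma_0$. These levels contribute $o(a_0)$.

Suppose now that $e^{-sy}<n^{-c_1}$. Then $V\le n^{2c_1+o(1)}(h_0/\rho)^d$, and by (2.3),

$$(\ell\rho)^d(\ell^2V)^2\le n^{4c_1+o(1)}\bar h^{2d}\delta^{-d}\le1 .$$

So $q\ge2$, and $\hat B(\psi_\rho)\le Ca_0n^{-c_1}e^{\Xi/2}$. There are $O(\log n)$ such levels, and they contribute $o(a_0)$ if $\gamma_0\le c_1$.

Finally, $n^{-c_0}\bar a=o(a_0)$. The choices of $c_1$ and $\gamma_0$ can be made uniformly in $s\in[s_0,s_1]$. ∎

*Proof of Theorem 3.2(a).* Here $\kappa\ell\to\beta=(2s+d)\lambda/d$. Choose $\rho=h_0e^{-y}\in\mathcal H$ with $y\sim\ell^{1/2}$. By Lemma A.4, $\hat Q(\rho)=o(a_0)$.

Put $L_1=L\cosh\beta$. Given $x$, let $h\in\mathcal H$ be nearest to $[\sigma^2/\{nf(x)L_1^2\}]^{1/(2s+d)}$, and put $a=L_1h^s$. Then, uniformly in $x$,

$$a^2\sim\sigma^2/\{nh^df(x)\},\qquad2\chi_sa\sim\Pi_s(\lambda)W_n(x).$$

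Fix $i$ with $M_i<\infty$. The contrast $\psi=K_{i,h}-K_{1,\rho}$ satisfies $|\psi\star g|\le B$ for a grid value $B\sim Lh^sM_i$. For this pair, $\log(\ell^2V)\sim\ell$. Hence $q\sim\log N/\ell$ and $\Xi/q\to\beta$. The test accepts, so

$$\hat B_i(h)\le\{1+o(1)\}Lh^sM_i\cosh\beta+o(a_0)=a\{M_i+o(1)\}.$$

Let $w>\chi_s$, and take $p_0$ and $\eta$ from Lemma A.3(b). Since $\delta/h\to0$, Lemma A.1(iii) shows that the leading $p_0\times p_0$ block of $\hat\Omega/a^2$ converges to $\Gamma$, uniformly in $x$.

In the Gaussian problem of Step 5, we may therefore discard the other coordinates, divide by $a$, add noise to make the covariance $\Gamma+\eta I$, and apply Lemma A.3(b). This gives $\hat w(x,h)\le wa$ for every $x$. As $w>\chi_s$ is arbitrary, the result follows. ∎

*Proof of Theorem 3.3(a).* Now $\kappa\to\kappa_0=\gamma(2s+d)/d$. Choose $h=h_0e^{-y}\in\mathcal H$ with

$$y\sim\frac{2\kappa_0\ell}{(2s+d)(1-2\kappa_0)} .$$

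For small $\gamma_0$ we have $\kappa_0<\frac12$ and $y\le\ell$. Also,

$$-sy+\kappa_0\{\ell+(2s+d)y\}=dy/2+o(\ell),\qquad dy/2\sim e_s(\gamma)\ell .$$

Taking $\rho=h/2$ in Step 4 shows that $\hat B_1(h)\le\hat Q(h)$. Using the estimator $\hat\tau=Z_1$ and Lemma A.4, we obtain

$$\hat w(x,h)\le\hat Q(h)+C(nh^d)^{-1/2}\le a_0(\log n)^{e_s(\gamma)+o(1)}.\qquad∎$$

### A.5. Proofs of Theorems 3.2(b) and 3.3(b)

Let the errors be normal. Fix $0<w<\chi_s$ and a cube $U\subseteq\mathcal R$, and put $f_U=\sup_Uf$. Given $\theta=\theta_n$ with $1\le\theta\le(\log n)^{O(1)}$, define

$$h=\{\sigma^2/(nf_U\theta^2L^2)\}^{1/(2s+d)},\qquad a=\theta Lh^s .$$

**Lemma A.5.** *Suppose that $\theta$ is bounded or $s>s_0$. Suppose also that there are integers $q=q_n\ge1$ such that $\xi_nT_q(\theta)\to0$ and, unless $\theta\equiv1$,*

$$h^{-d}C^q\theta^{-2q}/q!\to0\quad\text{for every }C. \tag{A.2}$$

*Then every $\xi_n$-honest band satisfies*

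$$\liminf_{n\to\infty}\sup_{g\in\Sigma(s,L)}E_g\big|\{x\in U:|C_n(x)|>2wa\}\big|\ge c,$$

*where $c>0$ does not depend on $\theta$.*

*Proof.* Take $w'\in(w,\chi_s)$, and let $F_1,\dots,F_m$ and $\alpha'$ be given by Lemma A.3(a) for $w'$.

*Two amplitude distributions.* Let $l_0,\dots,l_q$ be the Lagrange polynomials for the nodes $z_j=\cos(j\pi/q)$. The values $l_j(\theta)$ alternate in sign, and $T_q(z_j)=(-1)^j$. Hence $\sum l_j(\theta)=1$ and $\sum|l_j(\theta)|=T_q(\theta)$.

Consider the measure with masses $l_j(\theta)^+$ at the $z_j$, and the measure with masses $l_j(\theta)^-$ at the $z_j$ together with unit mass at $\theta$. Both have total mass $\{1+T_q(\theta)\}/2$, and their moments agree up to order $q$. Normalise and symmetrise them, to obtain $\nu_0$ and $\nu_1$ respectively.

Then $\nu_0$ is supported in $[-1,1]$. With $\pi=1/\{1+T_q(\theta)\}$, we have $\nu_1\{\theta\}\ge\pi$, and $\nu_1$ has mass at most $2\pi\le2\theta^{-q}$ outside $[-1,1]$.

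*Two priors.* Place centres $x_j$ on a lattice in $U$ whose spacing is a large fixed multiple of $h$. Keep them away from the boundary of $U$ by the same distance. Put

$$g=a\sum_j\frac{\zeta_j}{\theta}F_{I_j}\Big(\frac{\cdot-x_j}{h}\Big).$$

The labels $I_j$ are uniform on $\{1,\dots,m\}$, the amplitudes $\zeta_j$ have law $\nu_0$ or $\nu_1$, and all are independent.

For a large enough spacing the supports are disjoint, and $[g]_s\le L\max_j|\zeta_j|$. Indeed, the derivatives of the $F_i$ are bounded, so a pair of points in different supports gives a small difference quotient. Any other pair involves at most one bump.

Thus $g\in\Sigma(s,L)$ under $\nu_0$, and $g\in\Sigma(s,\theta L)$ under $\nu_1$. If $s>s_0$, we also have $[g]_{s_0}\le Cah^{-s_0}\to0$. So in either case of the lemma, $|\mathcal E_n(g)|\le\xi_n$ for all these functions when $n$ is large.

*The priors cannot be distinguished.* Let $G=(\int F_iF_{i'})$, and let $G_j$ be the matrix with entries $a^2\sigma^{-2}\sum_l(F_iF_{i'})\{(X_l-x_j)/h\}$. By Bernstein's inequality, with probability tending to 1,

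$$\max_j\|G_j-\{f(x_j)/f_U\}G\|=o(1). \tag{A.3}$$

Given such a design and the labels, the responses near $x_j$ reduce by sufficiency to one observation on $\mathcal N(t_j\zeta_j/\theta,1)$, where $0\le t_j\le C$. The $r$th moments of its mean under the two priors differ by an amount $\Delta_r$ that vanishes for $r\le q$. For $r>q$, $|\Delta_r|\le4\theta^{-q}C^r$.

Let $p_0$ and $p_1$ be the two mixture densities, and $\phi$ the standard normal density. Symmetry and Jensen's inequality give $p_0\ge e^{-C^2/2}\phi$. The Hermite expansion gives $\int(p_1-p_0)^2/\phi=\sum_r\Delta_r^2/r!$. Hence

$$\int(p_1-p_0)^2/p_0\le C^q\theta^{-2q}/q! .$$

There are $O(h^{-d})$ bumps. By (A.2), the laws of the data from any collection of bumps are therefore $o(1)$ apart in total variation under the two priors. When $\theta=1$, the priors coincide.

*Reduction to one bump.* Independently of everything else, choose a centre $x_J$ uniformly, and choose $u$ uniformly from a small fixed ball about 0 on which $\max_i|F_i(u)-F_i(0)|\le w'-w$. The point $X=x_J+hu$ lies in $U$, and its density is bounded by a constant not depending on $\theta$.

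Let $P_0$ and $P_1$ be the joint laws under the two priors. Let $P_0^i$ and $P_1^i$ be the laws obtained by replacing the $J$th bump by $aF_i\{(\cdot-x_J)/h\}$. Under either of these, $g(X)=aF_i(u)$.

The law $P_1^i$ is $P_1$ conditioned on $\{I_J=i,\zeta_J=\theta\}$, an event of probability at least $\pi/m$. Therefore

$$P_1^i\{aF_i(u)\notin C_n(X)\}\le\alpha+\frac m\pi P_1\{X\in\mathcal E_n(g)\}\le\alpha+\frac{Cm\xi_n}{\pi}=\alpha+o(1).$$

By the total variation bound, the same holds under $P_0^i$.

Let $A=\{|C_n(X)|>2wa\}$. Given (A.3), replacing one bump shifts a standardised Gaussian vector by a bounded distance. The Cauchy–Schwarz inequality gives $P_0^i(A)\le CP_0(A)^{1/2}+o(1)$. Let $\hat\tau$ be the midpoint of $C_n(X)$ divided by $a$, or zero if there is no midpoint. Then

$$\max_iP_0^i\{|\hat\tau-F_i(0)|>w'\}\le\alpha+CP_0(A)^{1/2}+o(1). \tag{A.4}$$

Under $P_0^i$, the design, $J$, $u$ and the responses away from the $J$th bump have a law free of $i$. Given them, the remaining responses are equivalent to an observation on $\mathcal N(G_J^{1/2}e_i,I)$, where $e_i$ is the $i$th coordinate vector. By (A.3) and continuity of the matrix square root, this is within $o(1)$ in total variation of the experiment with Gram matrix $\{f(x_J)/f_U\}G$.

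Since $f(x_J)\le f_U$, the latter can be simulated from the white noise experiment on $F_1,\dots,F_m$. So the left side of (A.4) is at least $\alpha'-o(1)$, and $\liminf P_0(A)\ge\{(\alpha'-\alpha)/C\}^2$. As $X$ has bounded density, and $g\in\Sigma(s,L)$ under $P_0$, the lemma follows. ∎

*Proof of Theorem 3.2(b).* If $\lambda=0$, take $\theta=q=1$. Otherwise put $\beta=(2s+d)\lambda/d\in(0,\infty]$, fix $\theta\in(1,\cosh\beta)$, and let $q=\lceil(1+\epsilon)\log N/\ell\rceil$.

Then $\log q!\sim(1+\epsilon)\log N$, which gives (A.2). Also, $\log T_q(\theta)\le q\operatorname{arccosh}\theta$, whereas $q^{-1}\log(1/\xi_n)\to\beta/(1+\epsilon)$. So $\xi_nT_q(\theta)\to0$ for small $\epsilon>0$, and Lemma A.5 applies. Finally,

$$2wa=\frac{w}{\chi_s}\,\theta^{d/(2s+d)}\Big\{\frac{f(x)}{f_U}\Big\}^{s/(2s+d)}W_n(x).$$

If $\lambda<\infty$, take $w$ close to $\chi_s$ and $\theta$ close to $\cosh\beta$, and shrink $U$ until $f$ is nearly constant on it. If $\lambda=\infty$, keep $w$ and $U$ fixed and take $\theta$ as large as desired. ∎

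*Proof of Theorem 3.3(b).* With $\kappa_0=\gamma(2s+d)/d$, we have $\xi_n=N^{-\kappa_0}$. Take $\theta=(\log n)^b$, where $0<b<\kappa_0/(1-2\kappa_0)$, and

$$q=\Big\lceil\frac{(1+\epsilon)\log N}{(1+2b)\ell}\Big\rceil .$$

Then $\log(\theta^{2q}q!)\sim(1+\epsilon)\log N$ and $h^{-d}=N^{1+o(1)}$, so (A.2) holds. Moreover,

$$\log T_q(\theta)\le q\log(2\theta)\sim(1+\epsilon)\frac b{1+2b}\log N .$$

Since $b/(1+2b)<\kappa_0$, we get $\xi_nT_q(\theta)\to0$ for small $\epsilon$. Lemma A.5 applies, with $a\asymp a_0(\log n)^{bd/(2s+d)}$. The exponent tends to $e_s(\gamma)$ as $b$ approaches its upper limit. ∎

### A.6. Proof of Theorem 3.4

Put $a=A\bar a$ and $h=a^{1/s_0}$, so that $h=O(\bar h^2)$. Let $F$ be a smooth, compactly supported function equal to 1 near the origin. With centres on a lattice in $\mathcal R$ as above, take $g=a\sum_j\zeta_jF\{(\cdot-x_j)/h\}$. The $\zeta_j$ are independent, equal to $1$ and $-1$ with probability $\pi/2$ each and to zero otherwise, where $\pi=\xi_n^{1/2}$. All these functions lie in one fixed class $\Sigma(s_0,L)$.

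Put $t_j^2=a^2\sigma^{-2}\sum_lF^2\{(X_l-x_j)/h\}$. Given the design, the chi-squared divergence of the $j$th mixture from the law under $g=0$ is $\pi^2\{\cosh(t_j^2)-1\}$. Since $h=O(\bar h^2)$ and $s_1\ge d/2$,

$$E\sum_jt_j^4\le Ca^4(n^2h^d+n)=O(1).$$

So the divergences sum to $O_P(\pi^2)=o_P(1)$. Also, $t_J\to0$ in probability for a uniformly chosen $J$.

Let $X=x_J+hu$, with $u$ uniform on a ball where $F=1$. Given $\zeta_J=1$, or given $\zeta_J=-1$, the joint law of $X$ and the data is within $o(1)$ of that under $g=0$. Under either conditioning,

$$P\{X\in\mathcal E_n(g)\}\le C\xi_n/\pi\to0 .$$

Hence, under $g=0$, the interval $C_n(X)$ contains each of $a$ and $-a$ with probability at least $1-\alpha-o(1)$. It contains both with probability at least $1-2\alpha-o(1)$. ∎
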